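# Pursuit-Evasion with Intermittent Sensing on Both Sides: Tight Asymptotic Sensing Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We study the planar simple-motion pursuit-evasion game in which each player can sense the other only finitely often, and neither is told when the other senses. The pursuer has speed $1$, the evader has speed $\nu<1$, and both may randomize. Let $L$ be the logarithm of the ratio of the initial distance to the capture radius, and let $m$ be the evader's sensing budget. For fixed $\nu$, a fixed capture probability in $(0,1)$ and large $L$, we determine the budget that the pursuer needs up to constant factors. It is of order $\min\{L,\ L/\log L+m+\log(1/\sigma)\}$ when the deadline exceeds the classical point-capture time by a fraction $\sigma\in[0,1]$, and of order $\min\{L,\ (L+m)/\log L\}$ when there is no deadline. When the contributions of $m$ and $\sigma$ are of lower order, it is $(2+o(1))L/\log L$. In contrast, if each sensing exposes the pursuer's position, the known count $L/\log(1/\nu)$ is asymptotically optimal even among randomized strategies.*

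***keywords -*** Pursuit-evasion, intermittent sensing, randomized strategies, selective prediction.

## 1 Introduction

A faster pursuer does not have to watch the evader continuously. It can travel to the last observed location, observe again, and repeat, multiplying the distance by at most $\nu$ each time. This strategy appears already in Yachauskas [2], and differential games with variable information were studied by Melikyan and Chernous'ko [3]. Aleem, Nowzari and Pappas [4] bounded the number of observations of a self-triggered pursuer. Maity [1] improved their bound to $\lfloor L/\log(1/\nu)\rfloor$, where $L=\log(\rho_0/r)$, $\rho_0$ is the initial distance and $r$ is the capture radius. That paper also introduced a game with budgets on sensing and fuel. Maity, Von Moll, Shishika and Dorothy [5] later solved the evader's problem between two sensing instances against a pursuer that moves along a line.

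In [1] the evader sees everything, and the case in which it too senses intermittently is left open. Costly sensing on both sides has been treated for linear-quadratic games [6, 7]. Those methods rely on the quadratic structure and do not address capture.

We determine how many sensings capture requires in the two-sided game, in the limit of a small capture radius. The answer has a different order of growth from the counts in [1, 4]. For example, against an evader that never senses, and with a fixed fraction of spare time, the smallest capture radius that $n$ sensings can handle is
$$\rho_0\, n^{-(1/2+o(1))n}$$
rather than about $\rho_0\nu^n$. The leading exponent does not depend on $\nu$.

The contributions are: (i) a randomized pursuit strategy that approaches every fixed evader path at this super-geometric rate; (ii) a random evader path showing that the exponent is exact; (iii) matching bounds, up to constants, for every evader budget, both for deadlines between one and two times the classical capture time and for unlimited time; and (iv) a proof that the count in [1] is asymptotically optimal under the information pattern of [1], even when the pursuer may randomize and move arbitrarily.

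Two ideas are borrowed. The first is that a Lipschitz path is nearly affine at most locations and scales. This is classical (Dorronsoro [8]), and Drucker [9] used the same phenomenon to predict averages of arbitrary sequences. The second is the construction of Qiao and Valiant [10], who spread variance evenly over dyadic scales to defeat such prediction. Our evader in (ii) adapts it. Those works concern one prediction over a freely chosen window. A pursuer must chain many nested predictions, and every error forces it to postpone the next window. The evader can therefore influence where the predictions are made, and controlling this influence is the main difficulty.

Section 2 contains two preliminary lemmas and Section 3 defines the game. Section 4 gives the strategies and the main theorem. Section 5 treats exposed sensing, and Section 6 concludes. The longer proofs are in the appendices.

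## 2 Existing and Preliminary Results

The players move in $\mathbb R^2$, identified with $\mathbb C$ when convenient, according to
$$\dot x_p=v_p,\qquad \dot x_e=v_e,\qquad |v_p|\le 1,\quad |v_e|\le\nu,\quad 0<\nu<1 .$$
Let $\rho(t)=|x_e(t)-x_p(t)|$ and $\rho_0=\rho(0)$. Capture occurs when $\rho(t)\le r$. We write
$$\lambda=\frac1{1-\nu},\qquad L=\log\frac{\rho_0}{r},$$
with natural logarithms. Thus $\lambda\rho_0$ is the point-capture time under continuous sensing.

The first lemma is the move-and-wait strategy of [1], scheduled to end at a prescribed time.

**Lemma 1.** Suppose that the pursuer knows $x_e(t)$ and that $\rho(t)\le(1-\nu)(T-t)$, where $T>t$. For every $\ell\ge1$, it can ensure $\rho(T)\le\nu^\ell(T-t)$ with $\ell$ sensings, the last of them at time $T$. △

*Proof.* Let $\tau_j=T-\nu^j(T-t)$ for $0\le j<\ell$, and let $\tau_\ell=T$. At time $\tau_j$ the pursuer heads to $x_e(\tau_j)$, waits there, and senses at $\tau_{j+1}$. If $\rho(\tau_j)\le(1-\nu)(T-\tau_j)$, it arrives in time, so $\rho(\tau_{j+1})\le\nu(\tau_{j+1}-\tau_j)$. For $j+1<\ell$ the right side equals $(1-\nu)(T-\tau_{j+1})$, which continues the induction. For $j+1=\ell$ it equals $\nu^\ell(T-t)$. ∎

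In particular,
$$\Big\lceil \frac{L+\log\lambda}{\log(1/\nu)}\Big\rceil \tag{1}$$
sensings guarantee capture by time $\lambda\rho_0$.

A pursuer may also run into the evader between sensings. The second lemma bounds the probability of this.

**Lemma 2.** Let $y$ be a fixed path and $x$ a random path, both $1$-Lipschitz. Suppose that $x(t)$ has a density bounded by $f(t)$ for every $t\ge T$. Then, for $a>0$,
$$\mathbb P\big(|x(t)-y(t)|\le a\text{ for some }t\ge T\big)\le 9\pi a^2\sum_{i\ge0}f(T+ia).$$
If $f(t)=\kappa/t^2$ and $a\le T$, this is at most $18\pi\kappa a/T$. △

*Proof.* On this event, $|x-y|\le3a$ at one of the times $T+ia$. Take a union bound. For the last claim, use $\sum_i(T+ia)^{-2}\le T^{-2}+(aT)^{-1}$. ∎

## 3 Problem Formulation

Both players know the parameters and the initial positions. The pursuer may sense at most $n$ times and the evader at most $m$ times. A sensing returns the opponent's exact current position and is not noticed by the opponent.

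A *pure strategy* acts at time $0$ and after each of the player's own sensings. As a measurable function of the player's observations, it selects the next sensing time (possibly never) and the path to follow until then. We call this path, extended afterwards by standing still, the *planned path*. A *mixed strategy* also uses a private random seed. No restriction is placed on headings. In the analysis we let the paths continue after capture.

Fix $\alpha\in(0,1)$ and a deadline $t_f$, which represents the fuel budget as in [1]. The *required budget* $N=N(r,t_f,m)$ is the least $n$ for which some mixed pursuer strategy captures by time $t_f$ with probability at least $\alpha$ against every evader strategy with budget $m$.

When bounding the performance of a mixed strategy, we may condition on the opponent's seed. We therefore always take the opponent to be pure.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\nu$, $\alpha$, and an error probability $\varepsilon\in(0,1)$ where one appears. For large $\Lambda$ we write
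$$\Phi(\Lambda)=\frac{2\Lambda}{\log\Lambda-C\log\log\Lambda}.$$

## 4 Analysis of the Game

We begin with a pursuer facing an evader that does not react to it. Set $A=\lambda+2$ and $B=3+2\lambda(A+2)$.

**Proposition 1.** Let $\Lambda$ be sufficiently large in terms of $\nu$ and $\varepsilon$. Suppose that the pursuer knows $x_e(t_0)$ and that $\rho(t_0)\le(1-\nu)h_0$. There is a mixed strategy with the following properties.

1. Against every evader, it reaches distance at most $h_0e^{-\Lambda}$ by time $t_0+2Bh_0$.
2. Against every fixed evader path, it uses at most $\Phi(\Lambda)$ sensings with probability at least $1-\varepsilon$. △

The proof is in Appendix A. We describe the strategy here. It has parameters $K\ge A+1$ and $p\in(0,\frac12]$, where $K$ will be slightly smaller than $\sqrt\Lambda$. Put $h_k=h_0K^{-k}$, and let $w(y)=2\sin^2(\pi y)\mathbf 1_{[1,2]}(y)$, a probability density.

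There are $n_0=\lceil\Lambda/\log K\rceil+1$ stages. The state at stage $k$ consists of a nominal time $t_k$, the last sensing time $s_k$, and a velocity estimate $\hat v_k$. Initially $s_0=t_0$ and $\hat v_0=0$. Define the normalized extrapolation error
$$\Delta_k(y)=h_k^{-1}\big|x_e(t_k+h_ky)-x_e(s_k)-(t_k+h_ky-s_k)\hat v_k\big| .$$
In stage $k$ the pursuer draws independent $Y,U$ with density $w$ and sets $s=t_k+h_kY$. Independently, it chooses one of two moves.

- **Cautious move** (probability $p$). Set $t_{k+1}=s+h_{k+1}U$. Use Lemma 1 to obtain $\rho(t_{k+1})\le(1-\nu)h_{k+1}$, and set $s_{k+1}=t_{k+1}$.
- **Bold move** (probability $1-p$). Go to the predicted point $x_e(s_k)+(s-s_k)\hat v_k$ and sense at time $s$. This reveals $\rho(s)=h_k\Delta_k(Y)$. Set
$$t_{k+1}=s+\lambda h_k\Delta_k(Y)+h_{k+1}U. \tag{2}$$
If $\Delta_k(Y)\le1/K$, set $s_{k+1}=s$. Otherwise the stage is a *miss*: use Lemma 1 to obtain $\rho(t_{k+1})\le(1-\nu)h_{k+1}$, and set $s_{k+1}=t_{k+1}$.

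In all cases, $\hat v_{k+1}$ is the evader's mean velocity over $[s_k,s_{k+1}]$.

**Remark 1.** A bold move that does not miss gains a factor $K$ with one sensing. The delay in (2) depends on the evader and could steer the pursuer toward times at which the path is irregular at many scales. The smooth density $w$, the jitter $U$ and the rare cautious moves limit this steering. △

The next three propositions give evader strategies. They are proved in Appendices B, C and D.

**Proposition 2.** Let $\Lambda$ be sufficiently large in terms of $\nu$ and $\varepsilon$, and let $\rho_0\ge re^\Lambda$. The evader has a mixed strategy that never senses and against which every pursuer with budget $n\le2\Lambda/(\log\Lambda+C)$ captures with probability at most $\varepsilon$, even with no deadline. △

**Proposition 3.** Let $L\ge C(n+1)$. The evader can hold the capture probability of every pursuer with budget $n$ to at most $\varepsilon$ in each of the following cases:

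1. $t_f\le2\lambda\rho_0$ and $m\ge C(n+1)$;
2. $t_f=\infty$ and $m\ge C(n+2)\log(n+2)$. △

**Proposition 4.** Let $t_f=(1+\sigma)\lambda\rho_0$ with $0\le\sigma\le1$. If $n+1\le c\min\{L,\log(1/\sigma)\}$, an evader that never senses can hold the capture probability of every pursuer with budget $n$ to at most $\varepsilon$. Here $\log(1/0)=\infty$. △

Together these strategies yield the main result.

**Theorem 1.** Fix $\nu,\alpha\in(0,1)$, and let $L$ be sufficiently large in terms of them. The following hold for all $m\ge0$, where $\asymp$ means equality up to factors depending only on $\nu$ and $\alpha$.

**(a)** If $t_f=(1+\sigma)\lambda\rho_0$ with $0\le\sigma\le1$, then
$$N\asymp\min\Big\{L,\ \frac L{\log L}+m+\log\frac1\sigma\Big\},$$
and
$$\frac{2L}{\log L+C}\le N\le\Phi(L)+C\Big(m+\log\frac1\sigma\Big).$$

**(b)** If $t_f=\infty$, then
$$N\asymp\min\Big\{L,\ \frac{L+m}{\log L}\Big\},$$
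and
$$\frac{2L}{\log L+C}\le N\le\Phi\big(L+C(m+1)\big).$$

In particular, as $L\to\infty$,
$$N=(2+o(1))\frac{L}{\log L}$$
whenever $m+\log(1/\sigma)=o(L/\log L)$ in case (a), and whenever $m=o(L)$ in case (b). △

*Proof.* See Appendix E. ∎

**Remark 2.** Fuel changes what the evader's sensings are worth. With fixed $\sigma\in(0,1]$, the evader needs order $L$ sensings to force the pursuer to use order $L$. With no deadline it needs order $L\log L$. With $\sigma=0$ it needs none. △

## 5 Performance Degradation due to Exposed Sensing

The saving in Theorem 1 requires both secrecy and randomization.

**Theorem 2.** Fix $\nu,\alpha\in(0,1)$, let $\lambda\rho_0\le t_f\le\infty$, and let $L\to\infty$.

**(a)** Suppose that the evader is notified of each sensing of the pursuer and learns the pursuer's position at that moment. Then the required budget is $(1+o(1))L/\log(1/\nu)$. This includes the information pattern of [1].

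**(b)** Suppose that the evader is notified of each sensing but never sees the pursuer. Then the required budget is at least $(1-o(1))L/\log(1+1/\nu)$.

**(c)** In the game of Section 3, for any $m$, a pursuer restricted to pure strategies requires $(1+o(1))L/\log(1/\nu)$ sensings. △

*Proof.* See Appendix F. ∎

In (a), the evader draws its heading from a Poisson kernel biased away from the pursuer. An inequality for subharmonic functions then handles every pursuer path and every sensing time at once.

## 6 Conclusions

We found the order of the sensing budget needed for capture when both players sense intermittently and privately, for deadlines in $[\lambda\rho_0,2\lambda\rho_0]$ and for no deadline. We also found its leading constant when the evader's budget and the deadline have a lower-order effect.

The results are asymptotic. The lower-order terms are large, and we claim no advantage over the strategy of [1] at moderate values of $L$. We have not computed an exact equilibrium for fixed parameters. The leading constant when $m$ is proportional to $L$ also remains open.

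## Appendix A. Proof of Proposition 1

We compare the play with a reference law under which the nominal times do not depend on the evader. Misses are rare under that law. A relative entropy bound transfers this to the real play with a small probability, and the Markov property amplifies the probability. The comparison is in the spirit of the perturbation theory for weights in [11], but uses no result from it.

Until the last step, constants depend only on $\nu$, and not on $K$ or $p$.

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For random variables, $H$ refers to their laws. We use the standard facts that $H$ is a metric, that it does not increase under a common map or the addition of independent noise, that $H^2$ is convex, and that $H^2(X,X')\le2\,\mathbb P(X\ne X')$. Note that $w\le2$ and that $\sqrt w$ is Lipschitz on $\mathbb R$.

**Lemma 3.** If $Y$ has density $w$ and $f:[1,2]\to[0,\infty)$ is Lipschitz, then
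$$H^2\big(Y+f(Y),Y\big)\le C\Big(\max f^2+\int_1^2f'^2\Big).\qquad△$$

*Proof.* Let $g(y)=\max_{1\le z\le y}\big(f(z)-(y-z)/2\big)$ and $O=\{g>f\}$. The function $g$ is Lipschitz, $f\le g\le\max f$, and $g'\ge-\frac12$ almost everywhere. Moreover, $g'=-\frac12$ on $O$, and $g'=f'$ almost everywhere off $O$.

If a component of $O$ has endpoints $a<b$, then $f(b)\le f(a)-(b-a)/2$, so $\int_a^bf'^2\ge(b-a)/4$. Hence $|O|\le4\int f'^2$ and $\int g'^2\le\int f'^2$. In particular,
$$H^2\big(Y+f(Y),Y+g(Y)\big)\le16\int f'^2 .$$

The map $\psi(y)=y+g(y)$ is increasing and bi-Lipschitz, and $\psi(2)\ge2$. A change of variables gives
$$H^2(\psi(Y),Y)=\int_1^{\psi(1)}w+\int_1^2\Big(\sqrt{w(y)}-\sqrt{w(\psi(y))\psi'(y)}\Big)^2dy .$$
The first term is at most $Cg(1)^2$. Since $|1-\sqrt{\psi'}|\le|g'|$, the second integrand is at most $C(g^2+g'^2)$. The triangle inequality finishes the proof. ∎

**Step 1: the strategy is feasible.** We show by induction that, against every evader,
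$$0\le t_k-s_k\le Ah_k,\qquad \rho(s_k)\le(1-\nu)(t_k+h_k-s_k),\qquad|\hat v_k|\le\nu. \tag{3}$$
This holds for $k=0$. Assume it for $k$.

In a cautious move, Lemma 1 applies from time $s_k$, because $t_{k+1}\ge t_k+h_k$. In a bold move, the predicted point is at distance at most $\rho(s_k)+\nu(s-s_k)\le s-s_k$, so it is reached in time. By (2), $\rho(s)\le(1-\nu)(t_{k+1}-s)$, so Lemma 1 applies from time $s$ after a miss. Without a miss, (2) gives $t_{k+1}-s\le Ah_{k+1}$. Thus (3) holds for $k+1$ in every case.

We have $\Delta_k\le2(A+2)$ on $[1,2]$. Therefore
$$t_{k+1}-t_k\le Bh_k,\qquad s_{k+1}-s_k\ge h_k .$$
It follows that $s_{n_0}\le t_0+2Bh_0$ and $\rho(s_{n_0})\le(A+1)h_{n_0}\le h_0e^{-\Lambda}$. This is the first assertion.

Each use of Lemma 1 spans a time of at most $(A+B)h_k$, so it needs at most $C\log K$ sensings. The total number of sensings is therefore at most
$$n_0+C\log K\cdot(\#\text{cautious moves}+\#\text{misses}). \tag{4}$$

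Now fix an evader path $x$, extended to a $\nu$-Lipschitz function on $\mathbb R$. The states then form a Markov chain. We assume $n_0\le K^4$, which will hold for our choice of $K$.

**Step 2: one stage.** Define
$$v_i(u)=\frac{x(u+h_i)-x(u)}{h_i},\qquad W_k=K^{-4}+\frac1{h_k}\int_{s_k}^{t_k+2h_k}|v_{k+3}(u)-\hat v_k|^2du,$$
and
$$\bar\Delta_k(y)=\frac1{h_k}\Big|\int_{s_k}^{t_k+h_ky}\big(v_{k+3}(u)-\hat v_k\big)du\Big| .$$
Always $W_k\le C$. The function $v_{k+3}$ is the derivative of a moving average of $x$, and this average differs from $x$ by at most $h_{k+3}$. Together with Cauchy–Schwarz, this gives, on $[1,2]$,
$$|\Delta_k-\bar\Delta_k|\le2K^{-3},\qquad\bar\Delta_k^2\le(A+2)W_k,\qquad\int_1^2(\bar\Delta_k')^2\le W_k. \tag{5}$$
A miss forces $\bar\Delta_k(Y)>1/(2K)$. Consequently,
$$\text{a miss in stage }k\text{ implies }W_k\ge cK^{-2}. \tag{6}$$

Let $Z_k=(t_{k+1}-t_k)/h_k$, and let $q\le 2$ be the density of $Y+U/K$. Given the state, $Z_k$ has density $q_k=pq+(1-p)q_k^{\rm b}$, where $q_k^{\rm b}$ is the density of $Y+\lambda\Delta_k(Y)+U/K$.

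Since $\sqrt w$ is Lipschitz and compactly supported, $H^2(U+a,U)\le Ca^2$. Conditioning on $Y$ and using (5), we obtain
$$H^2\big(Y+\lambda\Delta_k(Y)+U/K,\ Y+\lambda\bar\Delta_k(Y)+U/K\big)\le CK^{-4}.$$
Lemma 3 and (5) give
$$H^2\big(Y+\lambda\bar\Delta_k(Y)+U/K,\ Y+U/K\big)\le CW_k .$$
By the triangle inequality and convexity, $H^2(q,q_k)\le CW_k$.

For $0\le z\le1/p$ we have $z\log z-z+1\le C\log(1/p)(\sqrt z-1)^2$. Indeed, the ratio $(z\log z-z+1)/(\sqrt z-1)^2$ extends continuously to $[0,\infty)$ and is asymptotic to $\log z$ at infinity. Apply this with $z=q/q_k\le1/p$ and integrate against $q_k$. The relative entropy then satisfies
$$\mathrm{KL}(q\|q_k)\le C\log(1/p)\,W_k. \tag{7}$$

**Step 3: the reference law.** Fix a stage $j$ and any reachable state at that stage. Let $P$ be the law of the remaining play, and define $Q$ by
$$\frac{dQ}{dP}=\prod_{k=j}^{n_0-1}\frac{q(Z_k)}{q_k(Z_k)} .$$
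Each factor has conditional mean one, so $Q$ is a probability law. Under $Q$ the variables $Z_k$, $k\ge j$, are independent with density $q$. Hence, for $k>j$, the time $t_k$ has density at most $2/h_j$ under $Q$. It also lies in $[t_j,t_j+2Bh_j]$. We claim that
$$\mathbb E_Q\sum_{k=j}^{n_0-1}W_k\le C. \tag{8}$$

The first three terms are bounded, so let $k\ge j+3$. Put $g_k=v_{k+3}-v_{k-3}$ and $\bar v=v_{k-3}(t_k)$. The function $v_{k-3}$ is $(2/h_{k-3})$-Lipschitz, and the interval $[s_{k-1},t_k+2h_k]$ lies within $Ch_{k-1}$ of $t_k$. On this interval, therefore,
$$|v_{k+3}-\bar v|\le|g_k|+CK^{-2}.$$
Also, $\hat v_k$ differs by at most $2K^{-4}$ from the mean of $v_{k+3}$ over $[s_{k-1},s_k]$, an interval of length at least $h_{k-1}$. Comparing both $v_{k+3}$ and $\hat v_k$ with $\bar v$ gives
$$W_k\le CK^{-4}+C\sum_{h\in\{h_k,h_{k-1}\}}\frac1h\int_{|u-t_k|\le Ch}|g_k(u)|^2du .$$
Since $Q(|u-t_k|\le Ch)\le4Ch/h_j$, Fubini's theorem yields
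$$\mathbb E_QW_k\le CK^{-4}+\frac C{h_j}\int_I|g_k|^2, \tag{9}$$
where $I$ is a fixed interval of length $Ch_j$ that does not depend on $k$.

Because $h_{k-3}\le h_j$, the values of $g_k$ on $I$ depend only on $\dot x$ restricted to a fixed interval $I'$ of length $Ch_j$. On $I$, the function $g_k$ is obtained from $\dot x\mathbf 1_{I'}$ by the Fourier multiplier $\mu(h_{k+3}\omega)-\mu(h_{k-3}\omega)$, where $\mu(z)=(e^{\mathrm iz}-1)/(\mathrm iz)$. The modulus of this multiplier is at most
$$\min\Big\{2,\ h_{k-3}|\omega|,\ \frac4{h_{k+3}|\omega|}\Big\}.$$
The sum over $k$ of its squares is bounded by an absolute constant. To see this, note that the terms with $h_{k-3}|\omega|\le1$ or $h_{k+3}|\omega|\ge1$ are dominated by geometric series, and that at most six terms remain. By Plancherel's theorem,
$$\sum_{k\ge j+3}\int_I|g_k|^2\le C\int_{I'}|\dot x|^2\le Ch_j .$$
Summing (9) and using $n_0\le K^4$ proves (8).

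**Step 4: return to the real play.** By (7) and (8),
$$\mathrm{KL}(Q\|P)=\sum_k\mathbb E_Q\,\mathrm{KL}(q\|q_k)\le C\log(1/p).$$
Let $G$ be the event that fewer than $M$ misses occur from stage $j$ on. By (6), (8) and Markov's inequality, $Q(G)\ge\frac12$ for a suitable integer $M\le CK^2$. Passing to the partition $\{G,G^c\}$ gives
$$\mathrm{KL}(Q\|P)\ge Q(G)\log\frac1{P(G)}-\log2 .$$
Hence $P(G)\ge p^{C_1}$ for some $C_1=C_1(\nu)$.

This bound holds from every stage and every reachable state, with the same $M$. Apply the strong Markov property after every $M$-th miss. The probability of at least $iM$ misses in total is then at most $(1-p^{C_1})^i$. Therefore
$$\mathbb E[\#\text{misses}]\le CK^2p^{-C_1}.$$

**Step 5: the parameters.** Take
$$p=(\log\Lambda)^{-2},\qquad K=\sqrt\Lambda\,(\log\Lambda)^{-C_1-2}.$$
For large $\Lambda$, the conditions $K\ge A+1$, $p\le\frac12$ and $n_0\le K^4$ hold. The second term in (4) has expectation at most
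$$C\log K\,\big(pn_0+K^2p^{-C_1}\big)\le\frac{C\Lambda}{\log^2\Lambda}.$$
By Markov's inequality, with probability at least $1-\varepsilon$ the number of sensings is at most $n_0+C\Lambda/(\varepsilon\log^2\Lambda)$. This is at most $\Phi(\Lambda)$ for a suitable constant in $\Phi$. ∎

## Appendix B. Proof of Proposition 2

**The path.** For $j\ge0$, partition $[0,\infty)$ into half-open *cells of level $j$*, each of length $2^jr/16$. Every interval of length $\tau\ge r/4$ contains a cell whose length lies in $(\tau/4,\tau/2]$. Let $J=\lceil\log_2(16e^\Lambda)\rceil$ and $\delta=J^{-1/2}$.

For each cell $I$, of level $j(I)$, draw $\xi_I$ uniformly from $[-1,1]$ and $\zeta_I$ uniformly from the unit disc, all independently. The evader uses
$$v_e(t)=\frac\nu2\exp\Big(\mathrm i\delta\sum_{I\ni t,\ j(I)<J}\xi_I\Big)+\frac\nu4\sum_{I\ni t}\frac{\zeta_I}{(1+j(I))^2}.$$
Its speed is less than $\nu$.

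Let $t_k$ now denote the pursuer's $k$-th sensing time, with $t_0=0$. Put $\rho_k=\rho(t_k)$ and $d_k=\min\{\rho_k,re^\Lambda\}$.

Condition on $t_k$ and on the coefficients of all cells that start before $t_k$. This fixes $\rho_k$, the pursuer's planned path, and $t_{k+1}$. The remaining coefficients are still independent with their original laws. This holds because $\{t_k\le u\}$ depends only on cells starting before $u$, and all cells start at multiples of $r/16$. The next two estimates are conditional in this sense.

**A density bound.** Let $\tau\ge r/4$, and choose a cell $I\subset[t_k,t_k+\tau]$ as above. The variable $\zeta_I$ adds to $x_e(t_k+\tau)$ an independent uniform point of a disc of radius at least $c\tau/\log^2(8\tau/r)$. So the density of $x_e(t_k+\tau)$, and of the position at any later time, is at most
$$\frac{C\log^4(8\tau/r)}{\tau^2}\le\frac{C(\tau/r)^{1/2}}{\tau^2}. \tag{10}$$

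**A small-ball bound.** Suppose that $d_k\ge r$ and $t\ge t_k+d_k/4$. We claim that, for every point $y$ and every $z>0$,
$$\mathbb P\big(|x_e(t)-y|\le z\delta d_k\big)\le C\min\{z+J^{-1},\ J^4z^2\}. \tag{11}$$
The second bound follows from (10) with $\tau=d_k/4$.

For the first, choose a cell $I\subset[t_k,t_k+d_k/4]$ with $d_k/16<|I|\le d_k/8$. Its level is less than $J$. Let
$$S=\frac1{|I|}\int_I\exp\Big(\mathrm i\delta\sum_{I'\subsetneq I,\ I'\ni u}\xi_{I'}\Big)du .$$
Since $\cos\theta\ge1-\theta^2/2$, we have $\mathbb E\operatorname{Re}S\ge1-\delta^2J/6=5/6$.

There are $2^i$ subcells $i$ levels below $I$, and changing the coefficient of one of them changes $S$ by at most $2\delta2^{-i}$. The Efron–Stein inequality bounds the variance of a function of independent variables by a quarter of the sum of its squared coordinate oscillations. Thus $\operatorname{Var}(\operatorname{Re}S)\le\delta^2$, and Chebyshev's inequality gives $\mathbb P(|S|<\frac12)\le9/J$.

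Given all coefficients except $\xi_I$, the point $x_e(t)$ is uniform on a circular arc of angle $2\delta$ and radius $\nu|I||S|/2$. If $|S|\ge\frac12$, a disc of radius $z\delta d_k$ covers at most a fraction $Cz$ of this arc. This proves (11).

**Distances at the sensing times.** Define $X_k=\max\{0,\log(\delta d_k/\rho_{k+1})\}$ if $d_k\ge r$ and the $(k+1)$-th sensing occurs. Otherwise set $X_k=0$.

If $t_{k+1}-t_k<d_k/4$, then $\rho_{k+1}\ge d_k/2$, so $X_k=0$. In the other case, integrate (11) with $z=e^{-u}$, splitting at $u=2\log J$:
$$\mathbb EX_k\le C\int_0^\infty\min\{e^{-u}+J^{-1},J^4e^{-2u}\}\,du\le C .$$
By Markov's inequality, $\sum_{k<n}X_k\le C'n$ with probability at least $1-\varepsilon/2$.

As long as $d_k\ge r$, we have $d_{k+1}\ge\delta e^{-X_k}d_k$. Choose the constant in the proposition large, and then $\Lambda$ large. The assumption on $n$ then gives
$$n\big(\tfrac12\log J+C'\big)\le\Lambda-4\log\Lambda .$$
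By induction, with probability at least $1-\varepsilon/2$ we have $\rho_k\ge r\Lambda^4$ at every sensing time.

**Capture between sensings.** If $\rho_k\ge r\Lambda^4$, capture is impossible during the next $T=r\Lambda^4/4$ time units. By Lemma 2 and (10), the conditional probability of capture before the next sensing is at most
$$C\sum_{i\ge0}(T/r+i)^{-3/2}\le C\Lambda^{-2}.$$
This also covers the unbounded interval after the last sensing. There are at most $n+1\le\Lambda$ intervals. The total capture probability is therefore at most $\varepsilon/2+C/\Lambda\le\varepsilon$. ∎

## Appendix C. Proof of Proposition 3

We describe a strategy without a limit on sensing. We then check that it stays within budget on the event used to prove survival.

Fix a small $\eta\le\frac14$ and a large integer $M$, and put $\gamma=2/\eta$. The evader plays in *blocks*. At the start of a block it knows the current distance $d$. It draws a velocity $V$ uniformly from the disc of radius $\nu$, moves with that velocity, and senses every $\eta d/4$ time units. The block ends at the first sensing that shows a distance of at most $\eta d$, or otherwise after $M$ sensings.

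The distance changes by at most $\eta d/2$ between sensings. Hence it is at least $d/\gamma$ throughout the block.

Compare the straight path with velocity $V$ to the path that the pursuer has planned at the start of the block. Call the block *unlucky* if the two paths are ever within $\eta d$ at the same time, or are within $\gamma d$ when $M\eta d/4$ time units have elapsed. By Lemma 2 with $T=d/4$, the conditional probability of an unlucky block is at most
$$\theta=\frac{72\eta}{\nu^2}+\Big(\frac{4\gamma}{\nu M\eta}\Big)^2 .$$
Choose $\eta$ and then $M$ so that $\sum_{b\ge1}2^b\theta^{b/4}\le\varepsilon/2$. By a union bound, with probability at least $1-\varepsilon/2$, at most $b/4$ of the first $b$ blocks are unlucky, simultaneously for all $b$. Work on this event.

If a block is not unlucky and the pursuer does not sense in its interior, the block multiplies the distance by at least $\gamma$. At most $n$ blocks contain a pursuer sensing in their interior. After $b$ blocks the distance is therefore at least
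$$\rho_0\,\gamma^{\,b-2(n+b/4)}=\rho_0\,\gamma^{\,b/2-2n}. \tag{12}$$
During the blocks, the distance never falls below $\rho_0\gamma^{-2n-1}$. This exceeds $r$ when $L\ge C(n+1)$.

**Case 1.** Up to time $t_f$ the distance is at most $(1+4\lambda)\rho_0$. By (12), at most $4n+C$ blocks begin by then. So $C(n+1)$ sensings suffice.

**Case 2.** Choose $\Lambda=C(n+2)\log(n+2)$ so that Proposition 2 applies to budget $n$ with error $\varepsilon/2$. At the end of the first block after which the distance is at least $re^\Lambda$, the evader switches to the strategy of that proposition. By (12), this happens within $4n+2\Lambda+1$ blocks, which use at most $C(n+2)\log(n+2)$ sensings. Given the history, the pursuer's continuation is a pure strategy with budget at most $n$. The total capture probability is therefore at most $\varepsilon$. ∎

## Appendix D. Proof of Proposition 4

Let $t^*=\lambda\rho_0$, fix a small $\eta\le(1-\nu)/20$, and put
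$$J=\Big\lfloor\frac{\min\{L,\log(1/\sigma)\}}{\log(1/\eta)}\Big\rfloor .$$
If $c$ is small enough in terms of $\eta$ and $\varepsilon$, then $J\ge1$ and $n/J\le\varepsilon/2$.

The evader draws $j$ uniformly from $\{0,\dots,J-1\}$ and sets $h=\eta^jt^*$. Note that $\eta h\ge\max\{r,\sigma t^*\}$. It flees along the initial line of sight at speed $\nu$ until time $t^*-h$. It then turns to a constant velocity drawn uniformly from the disc of radius $\nu$. Up to the turn, the distance is at least $(1-\nu)h>r$.

Consider the pursuer's sensing times and path $y$ against an evader that never turns. The $J$ windows $(t^*-h,\,t^*-\eta h]$ are disjoint. With probability at least $1-n/J$, the chosen window contains none of these sensing times. In that case the pursuer follows $y$ until the window ends.

Capture by time $t_f$ requires that, at some time in the window, the distance be at most
$$r+2(\eta h+\sigma t^*)\le5\eta h .$$
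This cannot happen within $(1-\nu)h/4$ time units of the turn. By Lemma 2, its probability against $y$ is at most $360\eta/(\nu^2(1-\nu))$. This is at most $\varepsilon/2$ for small $\eta$. ∎

## Appendix E. Proof of Theorem 1

**Lower bounds.** Take $\varepsilon=\alpha/2$. Proposition 2 gives $N\ge2L/(\log L+C)$ in both cases.

In case (a), Propositions 3 and 4 give
$$N+1\ge c\min\{L,m\},\qquad N+1\ge c\min\{L,\log(1/\sigma)\}.$$
The maximum of the three bounds has the claimed order.

In case (b), Proposition 3 shows that either $N+1\ge cL$ or $(N+2)\log(N+2)\ge cm$. Since $N\le CL$ by (1), it follows that $N+2\ge c\min\{L,m/\log L\}$. Together with the first bound, this gives the claimed order.

**Upper bounds.** By (1), it suffices to prove the two bounds involving $\Phi$. Take $\varepsilon=(1-\alpha)/2$. We construct strategies that always capture in time and that respect the stated count with probability at least $\alpha$. Stopping them when the budget runs out proves the theorem.

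*Case (a).* We may assume $\sigma>0$. The pursuer first selects a short time window in which the evader is unlikely to sense. Set
$$a_0=\lambda\rho_0,\qquad b_i=64^{-i}\sigma\lambda\rho_0/4,\qquad R=2m+\lceil\log_2L\rceil .$$
For $i=0,\dots,R$, the pursuer senses at a time $a_i$ and ensures that $\rho(a_i)\le(1-\nu)b_i/B$.

By Lemma 1, achieving this for $i=0$ costs at most $C+C\log(1/\sigma)$ sensings. At time $a_i$, the pursuer draws $a_{i+1}$ uniformly from $[a_i+b_i,a_i+2b_i]$. Lemma 1 then achieves the next bound with at most $C$ sensings. At time $a_R$, the pursuer applies Proposition 1 with $h_0=b_R/B\le\rho_0$ and $\Lambda=L$.

The windows $T_i=[a_i,a_i+4b_i]$ are nested, and $T_0$ ends at $t_f$. Capture occurs by the end of $T_R$.

Let $\tau_i$ be the evader's first sensing time at or after $a_i$, or $\infty$ if there is none. It is determined before $a_{i+1}$ is drawn. Hence
$$\mathbb P(\tau_i\in T_{i+1}\mid a_0,\dots,a_i)\le4b_{i+1}/b_i=1/16 .$$
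Suppose that $\tau_R\in T_R$. There are at least $R-m\ge R/2$ indices $i<R$ for which the evader does not sense in $[a_i,a_{i+1})$. For each of them $a_{i+1}\le\tau_i\le\tau_R$, so $\tau_i\in T_{i+1}$. A union bound over sets of indices gives
$$\mathbb P(\tau_R\in T_R)\le2^R16^{-R/2}\le1/L\le\varepsilon .$$

The event $\{\tau_R\notin T_R\}$ is determined by $a_0,\dots,a_R$. On it, the evader follows a fixed path during $T_R$, so the second assertion of Proposition 1 applies. With probability at least $1-2\varepsilon=\alpha$, the total count is at most
$$\Phi(L)+C\big(m+\log L+\log(1/\sigma)\big).$$
The term $C\log L$ is absorbed by enlarging the constant in $\Phi$.

*Case (b).* Set $\Gamma=2+4\lambda B$, $a_j=\Gamma^j\rho_0$ and $R=\lceil(m+1)/\varepsilon\rceil$. The pursuer draws $j$ uniformly from $\{1,\dots,R\}$, stands still until time $a_j$, and senses. At that time $\rho(a_j)\le2a_j$. It applies Proposition 1 with
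$$h_0=2\lambda a_j,\qquad\Lambda=L+\log(2\lambda\Gamma^R)\le L+C(m+1),$$
and captures before time $a_{j+1}$.

Against a pursuer that never moves, the evader senses at no more than $m$ fixed times. With probability at least $1-\varepsilon$, none of them lies in $[a_j,a_{j+1})$. In that case the evader follows a fixed path until $a_{j+1}$. With probability at least $\alpha$, the count is therefore at most $1+\Phi(\Lambda)$. Enlarging the constant in $\Phi$ gives the stated bound. ∎

## Appendix F. Proof of Theorem 2

The upper bounds follow from (1). For the lower bounds, fix $\nu'\in(0,\nu)$. Constants may now depend on $\nu'$.

At time $0$ and at each sensing of the pursuer, the evader draws a new constant velocity $au$. The speed $a$ is uniform on $[\nu',\nu]$, and $u$ is a unit complex number. To describe the law of $u$, choose coordinates and rescale space and time so that the pursuer is at $0$ and the evader is at $1$.

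- In (a), given $a$, the heading $u$ has the Poisson density $(1-a^2)/|u-a|^2$ relative to the uniform law on the circle.
- In (b), $u$ is uniform, which requires no knowledge of the pursuer's position.

In both cases the velocity has a bounded planar density.

Given the past, the pursuer's next sensing takes place after a fixed time $t>0$, at a fixed point $y$ with $|y|\le t$. Put $z=1-y$. The ratio of the new distance to the old one is
$$\rho_{k+1}/\rho_k=|z+atu|=|\bar zu+at| .$$

In (a), the function $\zeta\mapsto\log|\bar z\zeta+at|$ is subharmonic. Its Poisson average is at least its value at $\zeta=a$. Therefore
$$\mathbb E\big[\log|z+atu|\ \big|\ a\big]\ge\log a+\log|\bar z+t|\ge\log a,$$
because $\operatorname{Re}\bar z+t=1-\operatorname{Re}y+t\ge1$.

In (b), Jensen's formula gives
$$\mathbb E\big[\log|z+atu|\ \big|\ a\big]=\log\max\{|z|,at\}\ge\log\max\{1-t,at\}\ge\log\frac a{1+a}.$$

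Let $X_k=\log(\rho_{k+1}/\rho_k)$, with $X_k=0$ if there is no further sensing. We have shown that its conditional mean is at least $\log\beta$, where $\beta=\nu'$ in (a) and $\beta=\nu'/(1+\nu')$ in (b).

Its conditional variance is bounded. If $t\le\frac14$, then $|X_k|\le\log2$. If $t>\frac14$, then $e^{X_k}/t\le6$, and the density bound gives $\mathbb P(e^{X_k}/t\le s)\le Cs^2$ for all $s>0$.

Suppose that $n\le(L-2L^{3/4})/\log(1/\beta)$. Apply the maximal inequality to the martingale obtained by centering the $X_k$. With probability $1-O(L^{-1/2})$, at every sensing time,
$$\log\rho_k\ge\log\rho_0+k\log\beta-L^{3/4}\ge\log r+L^{3/4}.$$
When this bound holds at the $k$-th sensing, Lemma 2 with $T=\rho_k/4$ bounds the conditional probability of capture before the next sensing by $Ce^{-L^{3/4}}$. There are $O(L)$ such intervals, including the first and the last, so the total capture probability tends to zero. Letting $\nu'\uparrow\nu$ proves (a) and (b).

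For (c), fix a pure pursuer strategy. The evader can compute that pursuer's sensing times and positions from its own past motion. It can therefore play the strategy from (a) without sensing. ∎
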